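\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{ex}{Example}

\newcommand{\C}{\mathcal{C}}
\newcommand{\Prof}{\mathcal{P}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\SPE}{\textsc{SP-Excess}}

\title{Recognizing Single-Peaked Preferences\\ on a Graph with Few Cycles: Complexity and Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies single-peakedness on graphs that are close to trees. Given $n$ complete strict rankings of $m$ candidates and an integer $k$, the task is to find a graph with at most $m-1+k$ edges in which every prefix of every ranking is connected. Escoffier, Spanjaard and Tydrichov\'a solved the case $k=1$ (pseudotrees) in polynomial time, and asked whether the problem is in XP, or even in FPT, for the parameter $k$. We answer both questions. We give an $O(nm^{4k+2})$ algorithm, which is polynomial for every fixed $k$. It also finds a solution of minimum cost for arbitrary edge costs, counts the solutions, and yields an exact linear programming formulation. We then prove that the problem is XNLP-complete, already without costs. It is therefore W[$t$]-hard for all $t$, and not in FPT unless FPT${}={}$W[1]. Finally, under the Exponential Time Hypothesis, no algorithm runs in time $f(k)(nm)^{o(k)}$, so that our exponent is optimal up to a constant factor.
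\end{abstract}

\section{INTRODUCTION}

When several agents rank the same items, their rankings say something about how the items relate to each other. The classical model of such a relation is Black's single-peakedness \cite{black}: the items, called candidates, lie on an axis, and the best few candidates of any voter occupy an interval of it. If the axis is replaced by a graph and intervals by connected sets, one obtains single-peakedness on a graph. Trees were considered by Demange \cite{demange}, and cycles by Peters and Lackner \cite{circle}.

Since the complete graph explains any profile, a graph is informative only if it is sparse. A connected graph on $m$ candidates has at least $m-1$ edges, and we call the number of additional edges its \emph{excess} (it is also known as the cyclomatic number). Trick \cite{trick} showed that profiles admitting a graph of excess $0$, that is, a tree, can be recognized in polynomial time. Escoffier, Spanjaard and Tydrichov\'a \cite{est} proved that minimizing the number of edges is NP-hard, and gave a polynomial procedure for excess $1$. Their procedure removes leaves until a cycle remains, and then calls the algorithm of \cite{circle}. They asked whether excess $k$ can be recognized in polynomial time for every fixed $k$ (membership in XP), and whether time $f(k)(nm)^{O(1)}$ is achievable for $n$ voters (membership in FPT). To our knowledge, even the case $k=2$ was open.

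\medskip
\noindent\textbf{Our contribution.} We determine the parameterized complexity of this problem. As in \cite{est}, all preferences are complete strict rankings.
\begin{itemize}
\item For every $k\geq 0$, one can decide with $O(nm^{4k+2})$ operations whether a profile is single-peaked on a graph of excess at most $k$, and find a cheapest such graph for arbitrary edge costs (Theorem~\ref{th:xp}). One can also count these graphs, and describe their convex hull by a linear program with $O(m^{4k+2})$ variables and constraints (Theorem~\ref{th:lp}).
\item The recognition problem is XNLP-complete for the parameter $k$, hence W[$t$]-hard for every $t$ (Theorem~\ref{th:xnlp}).
\item Under the Exponential Time Hypothesis (ETH), it cannot be solved in time $f(k)(nm)^{o(k)}$. Under the Strong ETH (SETH), it cannot be solved in time $O(nm^{k-12-\varepsilon})$ for any fixed $k\geq14$ and $\varepsilon>0$ (Theorem~\ref{th:eth}).
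\end{itemize}
The algorithm scans the candidates in the order of one voter. We show that at most $2k$ edges have to be remembered at any time, and that these edges suffice to check the rankings of all the other voters.

\medskip
\noindent\textbf{Related work.} Three lines of research are close to ours.
\begin{itemize}
\item Peters, Yu, Chan and Elkind \cite{trees} gave a compact representation of all trees on which a profile is single-peaked, and the linear program of \cite{est} has integral optimal vertices whenever such a tree exists. We obtain a representation and an exact linear program, with auxiliary variables, for every fixed excess. Our sets $B(v)$ are the attachment sets of Trick \cite{trick}, which are also used in \cite{est,trees}.
\item Huang, Janardhanan and Reyzin \cite{ordered} studied approximation and online algorithms for edge minimization, with rankings that may be partial. Rong, Li and Yang \cite{rong} extended the NP-hardness results of \cite{est} to other kinds of graph search.
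\item The graphs we look for are the \emph{supports} of the hypergraph of all prefixes. For arbitrary hypergraphs, cheapest tree supports \cite{korach} and cactus supports \cite{cactus} can be found in polynomial time. Finding a support of excess $k$ is in FPT when the largest hyperedge size is an additional parameter \cite{chen}, but prefixes have all sizes up to $m$. Herrendorf et al.\ \cite{herrendorf} proved that finding a support of excess $1$ inside a prescribed graph is NP-hard. As costs can be used to forbid edges, Theorem~\ref{th:xp} shows that for complete rankings this task is polynomial for every fixed excess.
\end{itemize}
We also rely on standard techniques: scanning with a bounded frontier, as in the algorithm for disjoint paths in acyclic digraphs \cite{fhw}, and turning a dynamic program into a linear program \cite{martin}.

\medskip
\noindent\textbf{Organization of the paper.} Section~\ref{sec:structure} states the problem and proves two properties of its solutions. Section~\ref{sec:algo} derives the algorithm and the linear program from them. The lower bounds are proved in Section~\ref{sec:hard}.

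\section{STRUCTURE OF COMPATIBLE GRAPHS}\label{sec:structure}

\subsection{Problem Definition}

Let $\C$ be a set of $m\geq2$ candidates. A \emph{profile} $\Prof=(R_1,\ldots,R_n)$, with $n\geq1$, is a list of rankings of $\C$, each written from best to worst. We write $u\succ_i v$ if $u$ comes before $v$ in $R_i$. A \emph{prefix} of a ranking is the set of its first $j$ candidates, for some $j\geq1$.

\begin{definition}
A graph $G=(\C,E)$ is \emph{compatible} with a ranking if each prefix induces a connected subgraph of $G$. It is compatible with $\Prof$, or $\Prof$ is \emph{single-peaked on} $G$, if this holds for all rankings of $\Prof$. We denote by $\Sol_k(\Prof)$ the set of compatible graphs with at most $m-1+k$ edges.
\end{definition}

By induction on the size of the prefix, $G$ is compatible with a ranking if and only if \emph{every candidate but the first has a neighbour ranked before it}. We use this equivalence throughout. The decision problem is the following.

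\medskip
\noindent\SPE: Given a profile $\Prof$ and a parameter $k\geq0$, is $\Sol_k(\Prof)$ nonempty?
\medskip

In Sections~\ref{sec:structure} and~\ref{sec:algo}, the candidates are named so that $R_1=(1,2,\ldots,m)$.

\subsection{A Local Test of Compatibility}

Let $G$ be a connected graph on $\C$. Its \emph{core} $H$ is the graph left after repeatedly deleting vertices of degree one other than candidate $1$. The order of the deletions does not matter. The graph $G$ consists of $H$ and of trees hanging from it. Thus $G$ and $H$ have the same excess, and a simple path of $G$ between two vertices of $H$ stays in $H$. For $v\notin V(H)$, the \emph{parent} $p(v)$ is the neighbour of $v$ on the way to $H$.

Next, suppose that voter $i$ examines the candidates in the order $1,\ldots,m$ and keeps only the best one seen so far. For $v\geq2$, let
\begin{itemize}
\item $b_i(v)$ be the best candidate of $\{1,\ldots,v-1\}$ for voter $i$;
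\item $\ell_i(v)$ be the worse of $v$ and $b_i(v)$ for voter $i$, that is, the candidate discarded at step $v$.
\end{itemize}
Every candidate except the first of $R_i$ equals $\ell_i(v)$ for exactly one $v$. Finally, let
\[
B(v)=\{u<v:\ \text{for every voter } i,\ u\succ_i v \text{ or } u=b_i(v)\}.
\]
These objects depend only on the profile, and can all be computed in time $O(nm^2)$.

\begin{prop}\label{prop:local}
A connected graph $G$ with core $H$ is compatible with $\Prof$ if and only if the following conditions hold for every $v\geq2$:
\begin{itemize}
\item[$(a)$] if $v\notin V(H)$, then $p(v)\in B(v)$;
\item[$(b)$] if $v\in V(H)$, then for every voter $i$ there is an edge $\{\ell_i(v),w\}\in E(H)$ with $w\succ_i\ell_i(v)$.
\end{itemize}
\end{prop}

\begin{proof}
Assume first that the conditions hold. We must show that each $\ell_i(v)$ has a neighbour that voter $i$ prefers to it. If $v\in V(H)$, this follows from $(b)$. Otherwise $p(v)\in B(v)$. If $b_i(v)\succ_i v$, this gives $p(v)\succ_i v=\ell_i(v)$. If $v\succ_i b_i(v)$, then no $u<v$ satisfies $u\succ_i v$. Hence $p(v)=b_i(v)=\ell_i(v)$, and $v$ is the required neighbour.

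Assume now that $G$ is compatible with $\Prof$.

\smallskip
\noindent\textbf{Condition $(a)$.} Let $v\notin V(H)$, and let $T$ be the set formed by $v$ and its descendants. The only edge leaving $T$ is $\{v,p(v)\}$. Therefore a prefix that meets both $T$ and its complement contains $v$ and $p(v)$. As $1\notin T$, this applies to the prefix $\{1,\ldots,\min T\}$ of $R_1$. We get $v=\min T$ and $p(v)<v$.

Consider a voter $i$ with $v\succ_i p(v)$. The candidates that $i$ prefers to $p(v)$ form a prefix that contains $v$ but not $p(v)$. This prefix is thus included in $T$, and contains no candidate smaller than $v$. Hence $p(v)=b_i(v)$. This proves that $p(v)\in B(v)$.

\smallskip
\noindent\textbf{Condition $(b)$.} Let $v\in V(H)$ with $v\geq 2$, and fix a voter $i$. We claim that $\ell_i(v)$ is in $H$, and that $y\succ_i\ell_i(v)$ for some vertex $y$ of $H$. This is clear if $b_i(v)\in V(H)$.

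Otherwise, let $y$ be the vertex of $H$ reached from $b_i(v)$ by following parents. By $(a)$ we have $y<b_i(v)<v$, so that $b_i(v)\succ_i y$. The candidates that $i$ prefers to $y$ form a connected set that contains $b_i(v)$ and avoids $y$. All paths from $b_i(v)$ to $v$ pass through $y$, so this set does not contain $v$. Thus $b_i(v)\succ_i y\succ_i v$ and $\ell_i(v)=v$, which proves the claim.

The prefix of $R_i$ that ends with $\ell_i(v)$ contains a simple path from $\ell_i(v)$ to $y$. This path stays in $H$, and its first edge satisfies $(b)$.
\end{proof}

For $1\leq v\leq m$, define the \emph{cut}
\[
\delta_v(H)=\{\{a,b\}\in E(H):\ a\leq v<b\}.
\]
The test is local in the following sense: \emph{any edge that satisfies $(b)$ for $v$ belongs to $\delta_{v-1}(H)\cup\delta_v(H)$.} Indeed, if $\ell_i(v)=v$, the edge is incident to $v$. If $\ell_i(v)=b_i(v)$, then $w\succ_i b_i(v)$ forces $w\geq v$, and the edge is in $\delta_{v-1}(H)$.

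\begin{ex}
Take the following profile from \cite{est}:
\[
R_1=(1,2,3,4,5),\quad R_2=(1,3,4,2,5),\quad R_3=(2,5,3,4,1),\quad R_4=(3,5,4,2,1).
\]
It is compatible with the graph whose core is the cycle $(1,2,5,3,1)$ and in which $p(4)=3$. Condition $(a)$ holds because $B(4)=\{3\}$. For $v=3$ and the fourth voter, the discarded candidate is $\ell_4(3)=2$. Condition $(b)$ is met by the edge $\{2,5\}$, which is not incident to $3$ but lies in $\delta_2(H)=\{\{1,3\},\{2,5\}\}$.
\end{ex}

\subsection{Bounding the Cuts of the Core}

The hanging trees may have many edges between $\{1,\ldots,v\}$ and its complement. This cannot happen for the core.

\begin{prop}\label{prop:cut}
If $G\in\Sol_k(\Prof)$ has core $H$, then $|\delta_v(H)|\leq2k$ for every $v$.
\end{prop}

\begin{proof}
Let $A=V(H)\cap\{1,\ldots,v\}$ and $S=V(H)\setminus A$. Let $d=|\delta_v(H)|$, and let $e$ be the number of edges inside $S$. The prefix $\{1,\ldots,v\}$ is connected in $G$, and simple paths between core vertices stay in the core. Hence $A$ is connected in $H$ and spans at least $|A|-1$ edges. Since $H$ has at most $|A|+|S|-1+k$ edges, we get $e+d\leq|S|+k$. All vertices of $S$ have degree at least two in $H$, so $2e+d\geq2|S|$. It follows that $d=2(e+d)-(2e+d)\leq2k$.
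\end{proof}

\section{RECOGNITION OF GRAPHS OF BOUNDED EXCESS}\label{sec:algo}

\subsection{Formulation as a Path Problem}

We build an acyclic network $\Net_k$ whose paths describe the graphs of $\Sol_k(\Prof)$. Its nodes are a source, a sink, and all triples $(v,F,c)$ such that $1\leq v\leq m$, $0\leq c\leq k$, and $F$ is a set of at most $2k$ pairs $\{a,b\}$ of candidates with $a\leq v<b$. The set $F$ stands for $\delta_v(H)$, and $c$ for the excess used so far. Each arc is labelled by a set of edges.

There is an arc with empty label from the source to each node $(1,F,0)$, and from each node $(m,\emptyset,c)$ to the sink. Now consider two nodes $(v-1,F,c)$ and $(v,F',c')$ such that $F$ and $F'$ agree on all pairs that do not contain $v$. Let $I$ and $O$ be the sets of pairs containing $v$ in $F$ and in $F'$, respectively. We add the following arcs from the first node to the second.
\begin{itemize}
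\item \emph{Tree arcs.} If $I=O=\emptyset$ and $c'=c$, we add one arc for each $u\in B(v)$, labelled by the single edge $\{u,v\}$.
\item \emph{Core arc.} We add one arc with label $I$ if $|I|\geq1$, $|I|+|O|\geq2$, $c'=c+|I|-1$, and for every voter $i$ there is a pair $\{\ell_i(v),w\}\in F\cup F'$ with $w\succ_i\ell_i(v)$.
\end{itemize}

\begin{prop}\label{prop:bij}
Taking the union of the labels is a bijection from the source--sink paths of $\Net_k$ to $\Sol_k(\Prof)$. The labels along a path are pairwise disjoint.
\end{prop}

\begin{proof}
The edges in the label at step $v$ have $v$ as their larger endpoint. This gives disjointness.

Consider a source--sink path through the nodes $(v,F_v,c_v)$, and let $G$ be the union of its labels. Each $v\geq2$ has a smaller neighbour, so $G$ is connected. By the rule for the counter, $G$ has $m-1+c_m\leq m-1+k$ edges.

If a pair $\{a,b\}$ with $a<b$ lies in some $F_v$, then it lies in $F_v$ exactly for $a\leq v<b$. It belongs to $I$ at step $b$, and to $O$ at step $a$ if $a\geq2$. Hence $\bigcup_vF_v$ is the edge set of a subgraph $H$ of $G$, whose vertices are $1$ and the candidates handled by a core arc, and $F_v=\delta_v(H)$. Let us delete the other candidates from $G$ in decreasing order. Each of them, when deleted, is a leaf attached by the label of its tree arc. What remains is $H$, in which all vertices other than $1$ have degree at least two. So $H$ is the core of $G$, and the tree arcs give the parents. By Proposition~\ref{prop:local}, $G\in\Sol_k(\Prof)$. The core and the parents determine the path, so the map is injective.

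Conversely, let $G\in\Sol_k(\Prof)$ have core $H$, and put $F_v=\delta_v(H)$. These sets have size at most $2k$ by Proposition~\ref{prop:cut}. If $v\notin V(H)$, then $I=O=\emptyset$, and condition $(a)$ provides the tree arc labelled $\{p(v),v\}$. If $v\in V(H)$ and $v\geq2$, then $|I|+|O|$ is the degree of $v$ in $H$, which is at least two. Condition $(b)$ holds with edges of $F_{v-1}\cup F_v$, by locality. Applied to the first voter, for whom $\ell_1(v)=v$, it gives $|I|\geq1$. Finally, the increments $|I|-1$ are nonnegative and add up to the excess of $H$, so the counter never exceeds $k$. We have obtained a path whose labels form $G$.
\end{proof}

This leads to the following procedure \textsc{Detect\_Excess}, where each pair of candidates has a given cost.
\begin{enumerate}
\item Compute $b_i(v)$, $\ell_i(v)$ and $B(v)$ for all $i$ and $v$, and build $\Net_k$.
\item Give each arc a length equal to the total cost of its label.
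\item If the sink is not reachable from the source, answer NO. Otherwise, return the union of the labels of a shortest source--sink path.
\end{enumerate}
In the running times below, an arithmetic operation or a table access counts as one operation.

\begin{thm}\label{th:xp}
Given a profile $\Prof$ of $n$ complete strict rankings of $m$ candidates, an integer $k\geq0$ and rational edge costs, \textsc{Detect\_Excess} returns a graph of minimum cost in $\Sol_k(\Prof)$, or NO if this set is empty. It performs $O(nm^{4k+2})$ operations. In particular, \SPE{} is in XP.
\end{thm}

\begin{proof}
Correctness follows from Proposition~\ref{prop:bij}. To bound the size of $\Net_k$, fix $v\geq2$ and consider the couples $(F,F')$ that agree on the pairs not containing $v$. By matching elements of $I$ with elements of $O$, we can describe such a couple with $\max(|F|,|F'|)\leq2k$ slots. A slot holds either a common pair $\{a,b\}$ with $a<v<b$, or at most one element of $I$ together with at most one element of $O$. The number of possible contents of a slot, the empty one included, is
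\[
(v-1)(m-v)+v(m-v+1)\leq\frac{m^2+1}{2}\leq\frac58m^2.
\]
There are thus at most $(5/8)^{2k}m^{4k}$ couples for each $v$. Each of them is tested with $O((k+1)n)$ operations and gives at most $(k+1)m$ arcs. The factor $(5/8)^{2k}$ absorbs any polynomial in $k$. Hence $\Net_k$ has $O(m^{4k+2})$ nodes and arcs, and is built with $O(nm^{4k+2})$ operations. A shortest path in an acyclic network is found in linear time, whatever the signs of the lengths.
\end{proof}

Trying $k=0,1,2,\ldots$ in turn solves the edge minimization problem of \cite{est} with $O(nm^{4k^*+2})$ operations, where $k^*$ is the optimal excess.

\subsection{Counting and LP Formulation}

The continuous relaxation studied in \cite{est} may have a fractional optimum when no compatible tree exists. The network $\Net_k$ gives an exact formulation. Take a variable $\phi_a$ for each arc $a$ and a variable $x_e$ for each pair $e$ of candidates, with the constraints
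\begin{equation}\label{eq:lp}
\begin{cases}
\phi \text{ is a nonnegative source--sink flow of value } 1 \text{ in } \Net_k,\\
x_e=\sum_{a\,:\,e\in\mathrm{label}(a)}\phi_a\quad\text{for every pair } e.
\end{cases}
\end{equation}

\begin{thm}\label{th:lp}
System \eqref{eq:lp} has $O(m^{4k+2})$ variables and constraints. Its projection on $x$ is the convex hull of the incidence vectors of the graphs of $\Sol_k(\Prof)$. Moreover, $|\Sol_k(\Prof)|$ can be computed with $O(nm^{4k+2})$ operations.
\end{thm}

\begin{proof}
In an acyclic network, the flows of value one are exactly the convex combinations of source--sink paths. By Proposition~\ref{prop:bij}, the linear map $\phi\mapsto x$ sends these paths bijectively to the incidence vectors of the graphs of $\Sol_k(\Prof)$. The paths are counted by one pass over $\Net_k$ in topological order. The size bounds are those of Theorem~\ref{th:xp}.
\end{proof}

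\section{PARAMETERIZED COMPLEXITY}\label{sec:hard}

We now show that, under the usual assumptions, the exponent has to grow with $k$. The class XNLP \cite{elberfeld,xnlp} consists of the parameterized problems solvable nondeterministically in time $f(k)|x|^{O(1)}$ and space $f(k)\log|x|$, where $x$ is the input and $f$ is computable. Hardness refers to parameterized reductions that use space $O(f(k)+\log|x|)$. An XNLP-hard problem is W[$t$]-hard for all $t$ \cite{xnlp}. We reduce from the following problem.

\medskip
\noindent\textsc{Grid CSP}: The \emph{cells} are the pairs $(r,q)$ with row $r\in\{1,\ldots,h\}$ and column $q\in\{1,\ldots,N\}$. A \emph{link} is a pair of cells $(g,g')$ with $g'-g\in\{(1,0),(0,1)\}$. Given a relation $\Phi_{gg'}\subseteq\{1,\ldots,D\}^2$ for each link, are there values $a_g\in\{1,\ldots,D\}$ such that $(a_g,a_{g'})\in\Phi_{gg'}$ for all links?
\medskip

Bodlaender and Szil\'agyi proved that this problem, binary CSP on grids, is XNLP-complete for the parameter $h$ \cite[Theorem~1]{grid}. The relations are given as Boolean matrices. We may assume $h,N\geq2$ by padding. Restrictions on the value of a single cell can then be included in the relation of an incident link.

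We build a profile with budget $K=h+10$. The budget will force the graph to consist of an edge and $K$ paths between the same two candidates. Four paths cross the gadget of each cell. Two of them, the rails, must switch from running in parallel to crossing each other. They can do so only at a place where the other two paths each take one candidate from them. This place encodes the value of the cell.

\subsection{Construction of the Profile}

\paragraph{Tracks.}
Order the cells by column, and within a column by row. The words \emph{earlier} and \emph{later} refer to this order. A \emph{track} is a set of cells, listed in this order. We use $K$ tracks, all nonempty:
\begin{itemize}
\item $h+2$ \emph{data tracks}: one for each row, one with all cells of the odd columns, and one with all cells of the even columns;
\item eight \emph{rail tracks}: two copies of each of the four classes defined by the parities of $r$ and $q$.
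\end{itemize}
Each cell is on two data tracks and two rail tracks. Let $\Gamma$ be the acyclic multidigraph on the cells that has one arc for each pair of consecutive cells on each track.

\medskip
\noindent\textbf{Property 1.} For each link $(g,g')$, there is exactly one directed path from $g$ to $g'$ in $\Gamma$. It is a single arc, which belongs to a data track.

\smallskip
\noindent\emph{Proof of Property 1.} An arc either increases the column by two, or has displacement $(0,1)$, $(1,0)$ or $(2,0)$. A path of total displacement $(0,1)$ or $(1,0)$ is therefore a single arc. Such an arc is provided once, by a row track in the first case and by one of the two other data tracks in the second. \qed

\paragraph{Candidates.}
Let $L=3D+1$. There are three kinds of candidates.
\begin{itemize}
\item There are two special candidates $s$ and $t$.
\item Each track has a \emph{port} before its first cell (its \emph{first port}), between any two consecutive cells, and after its last cell (its \emph{last port}). A cell thus has four \emph{entries} and four \emph{exits}. We denote the data entries of $g$ by $U_g$, its data exits by $W_g$, its rail entries by $X_{g,-1}$ and its rail exits by $X_{g,L+1}$. For a link $(g,g')$, let $\pi_{gg'}$ be the port in $W_g\cap U_{g'}$ given by Property~1.
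\item Each cell $g$ has a set $X_g$ of \emph{inner} candidates, divided into \emph{layers} $X_{g,j}=\{x_{g,j}^0,x_{g,j}^1\}$ for $0\leq j\leq L$.
\end{itemize}
The \emph{gate} $Q_g$ consists of $X_g$ and the eight ports of $g$. We drop the index $g$ when only one cell is involved.

Let $\sqsubset$ be the strict partial order with minimum $s$ and maximum $t$ generated by the relations
\begin{equation}\label{eq:order}
U_g\cup X_{g,-1}\ \sqsubset\ X_{g,0}\ \sqsubset\ \cdots\ \sqsubset\ X_{g,L}\ \sqsubset\ W_g\cup X_{g,L+1}\qquad\text{for all cells } g.
\end{equation}
In this section, \emph{smaller}, \emph{greater} and \emph{increasing} refer to $\sqsubset$. We fix the linear extension $\lambda$ that lists $s$, the first ports, then the layers and exits of each cell in turn, and finally $t$.

A set $M\subseteq\C\setminus\{s,t\}$ is \emph{convex} if $x\sqsubset y\sqsubset z$ and $x,z\in M$ imply $y\in M$. A sequence of generating relations that leaves $Q_g$ goes to a later cell or to $t$, and never comes back. So $Q_g$ is convex, and the order on it is exactly \eqref{eq:order}. For a link $(g,g')$, the set $X_g\cup\{\pi_{gg'}\}\cup X_{g'}$ is also convex. Indeed, leaving it and coming back would give either a cycle in $\Gamma$ or a second path from $g$ to $g'$.

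\paragraph{Voters.}
Let $\sigma$ be an ordering of a convex set $M$. Split the candidates outside $M\cup\{s,t\}$ into the set $M^+$ of those greater than some element of $M$, and the set $M^-$ of the others. Define the ranking
\[
R[\sigma]=(s,\ t,\ M^-\text{ in the order }\lambda,\ M^+\text{ in the reverse of }\lambda,\ \sigma).
\]

The \emph{sign} of a pair $\{x_j^a,x_{j+1}^b\}$ is $(a+b)\bmod2$. For $1\leq j\leq L-1$, a triple $(x,y,z)\in X_{j-1}\times X_j\times X_{j+1}$ is \emph{bad} in any of the following cases:
\begin{itemize}
\item $\{x,y\}$ and $\{y,z\}$ have different signs;
\item $j=1$ and both signs are $1$;
\item $j=L-1$ and both signs are $0$.
\end{itemize}
We write $\bar x$ for the other candidate in the layer of $x$.

The profile $\Prof$ consists of the rankings below. Each set is listed in the order $\lambda$, and empty ranges of layers are omitted.
\begin{description}
\item[$(i)$] For each $x\neq s,t$, two rankings. The first lists the candidates smaller than $x$, then $x$, then the others, with both groups in the order $\lambda$. The second lists the candidates greater than $x$, then $x$, then the others, with both groups in the reverse of $\lambda$.
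\item[$(ii)$] For each cell, the ranking $R[\sigma]$ for the following ordering of its gate:
\[
\sigma=(W,\ X_{-1},X_0,\ldots,X_{L+1},\ U).
\]
\item[$(iii)$] For each cell and each bad triple $(x,y,z)$ with $y\in X_j$, the ranking $R[\sigma]$ for the following ordering of the gate:
\[
\sigma=(U,\ W,\ X_{-1},\ldots,X_{j-2},\ \bar x,\ X_{L+1},\ldots,X_{j+2},\ \bar z,\ y,\ x,\ z,\ \bar y).
\]
\item[$(iv)$] For each link $(g,g')$ and each $(j,j')\in\{0,\ldots,L\}^2\setminus\{(3a,3a'):(a,a')\in\Phi_{gg'}\}$, the ranking $R[\sigma]$ with
\begin{align*}
\sigma=(&X_{g,0},\ldots,X_{g,j-1},\ X_{g,L},\ldots,X_{g,j+1},\\
&X_{g',0},\ldots,X_{g',j'-1},\ X_{g',L},\ldots,X_{g',j'+1},\ \pi_{gg'},\ X_{g,j},\ X_{g',j'}).
\end{align*}
\end{description}
This profile has $m=O(hND)$ candidates and $n=O(hND^2)$ voters.

\subsection{Correctness of the Reduction}

Call a graph on $\C$ a \emph{bundle} if it consists of the edge $\{s,t\}$ and of $K$ increasing paths from $s$ to $t$ whose interiors are nonempty and partition $\C\setminus\{s,t\}$. A bundle has $m-1+K$ edges. In a bundle, each candidate other than $s$ and $t$ has exactly two neighbours, its \emph{predecessor} and its \emph{successor}.

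\begin{prop}\label{prop:bundle}
Every graph of $\Sol_K(\Prof)$ is a bundle. Moreover, every bundle $G$ has the following properties.
\begin{itemize}
\item[$(a)$] It is compatible with all rankings of type $(i)$.
\item[$(b)$] If $\sigma$ orders a convex set $M$, then $G$ is compatible with $R[\sigma]$ if and only if each $x\in M$ has a neighbour that is outside $M$ or before $x$ in $\sigma$.
\item[$(c)$] Each gate is partitioned into four subpaths of $G$, each going from an entry to an exit.
\end{itemize}
\end{prop}

\begin{proof}
Let $G\in\Sol_K(\Prof)$. By the rankings of type $(i)$, each $x\neq s,t$ has a smaller and a greater neighbour. In particular, the $K$ first ports are adjacent to $s$, and the $K$ last ports are adjacent to $t$. The rankings of type $(ii)$ force the edge $\{s,t\}$. The sum of the degrees is therefore at least $2(m-2)+2(K+1)=2(m-1+K)$, and equality must hold. Each $x\neq s,t$ then has exactly one smaller neighbour, one greater neighbour and no other. Since $s$ has degree exactly $K+1$, the graph $G$ is a bundle.

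Now let $G$ be any bundle.

$(a)$ A ranking of type $(i)$ is a linear extension of $\sqsubset$ or the reverse of one. It is compatible because all candidates but $s$ have a smaller neighbour, and all but $t$ have a greater one.

$(b)$ Candidate $t$ is adjacent to $s$. The predecessor of a candidate of $M^-$ lies in $M^-\cup\{s\}$, and is ranked before it. By convexity, the successor of a candidate of $M^+$ lies in $M^+\cup\{t\}$, and is ranked before it. Only the candidates of $M$ remain to be checked, and they are ranked after all the others.

$(c)$ Fix a cell $g$. On each track, take the port that follows all cells earlier than $g$ and precedes all other cells. Let $Z$ be the set of these $K$ ports. A port greater than a port of $Z$ is an exit of $g$ or of a later cell, and so is not in $Z$. Hence $Z$ is an antichain. In the same way, replacing the entries of $g$ by its exits gives an antichain $Z'$. Each of the $K$ paths contains exactly one port of $Z$ and one port of $Z'$.

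Every element of $Q_g$ is greater than or equal to an entry of $g$, and smaller than or equal to an exit of $g$. It is therefore incomparable with the $K-4$ ports of $Z\cap Z'$, and the paths through these ports avoid $Q_g$. The four other paths cover $Q_g$, and each contains one entry and one exit. By convexity and \eqref{eq:order}, each meets $Q_g$ exactly in its subpath from that entry to that exit.
\end{proof}

We call the two subpaths of a gate that start in $X_{-1}$ its \emph{rails}. The inner candidates on the two subpaths that start in $U$ are said to be \emph{picked}.

\begin{prop}\label{prop:complete}
If the \textsc{Grid CSP} instance has a solution, then $\Sol_K(\Prof)\neq\emptyset$.
\end{prop}

\begin{proof}
Let $(a_g)$ be a solution. In the gate of a cell with value $a$, we draw four disjoint paths. Two of them go from $U$ to $W$, each through one candidate of $X_{3a}$ and no other. The two rails go from $X_{-1}$ to $X_{L+1}$ and cover all the other layers. They use edges of sign $0$ from $X_0$ to $X_{3a-1}$, jump to $X_{3a+1}$, and use edges of sign $1$ from there to $X_L$. We join $s$ to $t$ and to the first ports, and $t$ to the last ports. The result is a bundle.

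No bad triple is a subpath. Indeed, if a rail visits three consecutive inner layers with middle index $j$, then either $j\leq3a-2<L-1$ and both signs are $0$, or $j\geq3a+2>1$ and both signs are $1$.

By Proposition~\ref{prop:bundle}, it remains to check criterion $(b)$ for the types $(ii)$ to $(iv)$. For the types $(ii)$ and $(iii)$ only the inner candidates matter, as each port has a neighbour outside the gate.

\smallskip
\noindent\textbf{Type $(ii)$.} A picked candidate comes after its successor, which is in $W$. An inner candidate on a rail comes after its predecessor.

\smallskip
\noindent\textbf{Type $(iii)$.} A picked candidate comes after its predecessor, which is in $U$. An inner rail candidate of layer index less than $j$ comes after its predecessor, and one of index more than $j$ comes after its successor. Candidate $\bar y$ is last. Finally, $y$ is not adjacent to $\bar y$, nor to both $x$ and $z$. So one of its two neighbours comes before it.

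\smallskip
\noindent\textbf{Type $(iv)$.} Here $M=X_g\cup\{\pi_{gg'}\}\cup X_{g'}$. A picked candidate of $g$ has its predecessor outside $M$, and a picked candidate of $g'$ has its successor outside $M$. For a rail candidate in $X_g$, take its predecessor if its layer index is at most $j$, and its successor otherwise. This neighbour is outside $M$ or comes before it. The same holds in $X_{g'}$, with $j'$. Finally, the neighbours of $\pi_{gg'}$ lie in $X_{g,3a_g}$ and $X_{g',3a_{g'}}$. Since $(j,j')\neq(3a_g,3a_{g'})$, one of them comes before $\pi_{gg'}$.
\end{proof}

\begin{prop}\label{prop:sound}
If $\Sol_K(\Prof)\neq\emptyset$, then the \textsc{Grid CSP} instance has a solution.
\end{prop}

\begin{proof}
Let $G\in\Sol_K(\Prof)$. It is a bundle, so Proposition~\ref{prop:bundle} applies. Fix a gate. If an inner candidate has its predecessor in $U$, the ranking of type $(ii)$ forces its successor to be in $W$. Hence each of the two subpaths starting in $U$ picks at most one candidate, and ends in $W$ if it picks one. Furthermore, no bad triple $(x,y,z)$ is a subpath of $G$, since both neighbours of $y$ would come after $y$ in the corresponding ranking of type $(iii)$.

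\medskip
\noindent\textbf{Property 2.} Each gate has two picked candidates, and their layer indices differ by at most two.

\smallskip
\noindent\emph{Proof of Property 2.} Suppose not. Then for each $j$ with $1\leq j\leq L-1$, the two rails cover at least five of the six candidates of $X_{j-1}\cup X_j\cup X_{j+1}$. A rail has at most one candidate in each layer. So some rail visits all three layers, and does so consecutively.

In particular, for $0\leq j\leq L-1$ there is a rail edge between $X_j$ and $X_{j+1}$. If there are two such edges, they are disjoint and thus have the same sign. Call this sign $\theta_j$. As no bad triple is a subpath, we have $\theta_{j-1}=\theta_j$ for $1\leq j\leq L-1$, as well as $\theta_0=0$ and $\theta_{L-1}=1$. This contradiction proves Property~2.

\medskip
By Property~2, in every gate both ports of $U$ have a picked successor, and both ports of $W$ have a picked predecessor. Consider a link $(g,g')$. The neighbours of $\pi_{gg'}$ are picked candidates, in some layers $X_{g,j}$ and $X_{g',j'}$. If the profile had a ranking of type $(iv)$ for this link and $(j,j')$, both neighbours would come after $\pi_{gg'}$ in it. Hence $(j,j')=(3a,3a')$ for some $(a,a')\in\Phi_{gg'}$.

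Every cell $g$ belongs to a link, so it has a picked candidate in a layer $3a_g$ with $1\leq a_g\leq D$. Two distinct multiples of three differ by more than two, so $a_g$ is unique by Property~2. The previous paragraph now shows that $(a_g,a_{g'})\in\Phi_{gg'}$ for every link.
\end{proof}

\subsection{Completeness and Running Time Bounds}

\begin{thm}\label{th:xnlp}
\SPE{} is XNLP-complete for the parameter $k$. In particular, it is W[$t$]-hard for every $t$, and it is not in FPT unless FPT${}={}$W[1].
\end{thm}

\begin{proof}
For membership, we guess a source--sink path of $\Net_k$ arc by arc. A node is stored in $O((k+1)\log m)$ bits. To check an arc, we recompute from the input the positions in $R_1$, the candidates $b_i(v)$ and $\ell_i(v)$, and membership in $B(v)$. This takes polynomial time and $O(\log(nm))$ additional space. Proposition~\ref{prop:bij} gives correctness.

For hardness, Propositions~\ref{prop:complete} and~\ref{prop:sound} give a reduction from \textsc{Grid CSP} with $k=h+10$. Each ranking is output by a bounded number of passes over the candidates, using comparisons in $\sqsubset$. So the reduction runs in logarithmic space if these comparisons do.

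Comparisons with $s$ or $t$ are trivial, and those inside a gate are given by \eqref{eq:order}. In all other cases, $x\sqsubset y$ holds if and only if $x$ is an entry or an inner candidate of a cell $g$, $y$ is an inner candidate or an exit of a cell $g'\neq g$, and $\Gamma$ has a path from $g$ to $g'$. Write $g=(r,q)$ and $g'=(r',q')$. Such a path exists exactly when $q'\geq q+2$, or when $q'\geq q$ and $r'\geq r$. Necessity follows from the displacements listed in the proof of Property~1. For sufficiency, use the arcs of the links and, in the first case, the arc from $(h,q)$ to $(1,q+2)$. This test needs only logarithmic space.
\end{proof}

All solutions of the hard instances are bundles. The hardness thus persists if the graph is also required to be planar, or to have treewidth at most two.

Since the reduction adds only a constant to the parameter, it also bounds the exponent from below. Recall that ETH excludes a $2^{\varepsilon\nu}$ algorithm for 3-SAT on $\nu$ variables for some $\varepsilon>0$, and that SETH excludes a $2^{(1-\varepsilon)\nu}$ algorithm for CNF-SAT for every $\varepsilon>0$, both up to polynomial factors \cite[Chapter~14]{book}.

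\begin{thm}\label{th:eth}
Under ETH, \SPE{} cannot be solved in time $f(k)(nm)^{o(k)}$ for any computable $f$. Under SETH, it cannot be solved in time $O(nm^{k-12-\varepsilon})$ for any fixed $k\geq14$ and $\varepsilon>0$.
\end{thm}

\begin{proof}
\textsc{Grid Tiling} is a special case of \textsc{Grid CSP} with $N=h$. Under ETH, it has no algorithm running in time $f(h)D^{o(h)}$ for a computable $f$ \cite[Theorem~14.28]{book}. On such instances our reduction gives $k=h+10$ and $nm=O(h^4D^3)$. This proves the first statement.

For the second, we use the usual encoding of a formula with one row per group of variables and one column per clause, in the spirit of \cite{lms}. We may assume $\varepsilon\leq1$. Let $h=k-10\geq4$, and take a CNF formula with $\nu$ variables and $N\geq2$ clauses. After adding dummy variables, split the variables into $h$ groups of size $\lceil\nu/h\rceil$.

The value of cell $(r,q)$ consists of an assignment of group $r$ and one bit, so that $D=2^{\lceil\nu/h\rceil+1}$. The links within a row require equal assignments. In column $q$, a bit must equal $1$ exactly when the assignment of its cell satisfies clause $q$ or the bit of the previous row, if any, equals $1$. The bits of the last row must equal $1$. This instance has a solution if and only if the formula is satisfiable.

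The resulting profile has $m=O(ND)$ and $n=O(ND^2)$, and can be written in time $D^3(N\nu)^{O(1)}$. The assumed algorithm would solve it in time $D^{h-\varepsilon}N^{O(1)}$. As $3\leq h-\varepsilon$, satisfiability would be decided in time $2^{(1-\varepsilon/h)\nu}(N\nu)^{O(1)}$, contradicting SETH.
\end{proof}

\section{CONCLUSION}

We have extended the polynomial recognition of single-peaked preferences from trees and pseudotrees to graphs of any fixed excess. For complete strict rankings, one acyclic network represents all solutions, and supports optimization, counting and linear programming. When the excess is a parameter, the problem is XNLP-complete, and under ETH the exponent must be linear in it.

Two questions remain open. The first is the exact exponent of $m$: our algorithm gives $4k+2$, whereas our bound under SETH is $k-12$. The second concerns small electorates. Our reduction uses many voters, and we do not know whether the problem is in FPT for the combined parameter $k+n$.

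\end{document}
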